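\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\toP}{\stackrel{\P}{\to}}

\title{Asymptotically Optimal Partitioning for Ridge Ensembles\\ Under Covariate Shift and Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many prediction methods split a training sample according to its covariates, fit a learner on each part, and combine the fits. Exact risk formulas for ridge learners take the split as given. We ask which of the exponentially many splits is best. We consider a linear model with dimension $p$ proportional to sample size, and independent covariate vectors whose average law has bounded moments of some order above two in every direction. No cluster model, independence of coordinates, or concentration of quadratic forms is assumed. Under random effects with an arbitrary bounded covariance profile, a bounded number of cells, and positive penalties, we give a deterministic description of the risks of all partitions at once. We show that these risks depend on a partition only through its contingency table against one spectral clustering of the \emph{squared} inner products. This fails with only two moments. For nondegenerate noise and designs, and a known test covariance, we obtain a polynomial-time procedure that asymptotically does as well as the best covariate-based partition into any number of cells, with the best nonnegative penalties and the best weights in a fixed $\ell_1$ ball. Under fixed effects, it does as well as any given covariate-based rule with boundedly many cells, tuned by an oracle over a compact set of positive penalties and weights, for all bounded coefficients in a subspace of codimension $o(p)$. The results are asymptotic and come without rates.
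\end{abstract}

\section{Introduction}

Training data are often heterogeneous because they were collected at several sites or from several sub-populations. One way to use this structure is to divide the sample into clusters, train a learner on each, and combine the predictions \citep{trivedi,patil2018}. The alternative is to pool the data and train once. When the groups are not recorded, the analyst has to produce them from the covariates, usually with a general-purpose clustering algorithm that was not designed for prediction.

\citet{rm2026} ask what such partitioning achieves when only the covariate distribution varies. They compute the limiting risks of pooled and ensembled ridge regression for known clusters with different means and a common covariance. Under isotropic random effects they find that tuned pooling is preferable, and in their simulations a random split performs just like the true one. They leave open the analysis of estimated clusters and the adaptive choice between pooling and ensembling.

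Both questions are parts of a larger one, since the partition is itself a tuning parameter. It has $K^n$ possible values when $n$ observations are divided into $K$ cells. Pooling, random splitting, the true clusters and the output of every clustering algorithm are among them. Which features of a partition determine the risk, and can the best partition be found? We answer these questions for ridge learners under anisotropic random effects, without a model for the heterogeneity. We also give a version for fixed effects.

\subsection{Summary of Contributions}

Throughout, $p$ is proportional to $n$, the outcome model is linear, and the covariate vectors are independent with an average law that has bounded directional moments of order $2+\xi$ for some $\xi>0$.

\paragraph{The risk of every partition.}
For random effects, a fixed number of cells and positive penalties, Theorem~\ref{thm:formula} describes the set of all attainable risks by a deterministic formula. The statement is uniform over partitions, so it covers clusters estimated from the training covariates by any algorithm.

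\paragraph{What a clustering has to capture.}
Call a grouping of the observations \emph{sufficient} if any two partitions with the same contingency table against it have asymptotically the same risk. In the same setting, Theorem~\ref{thm:sufficient} shows that a grouping is sufficient if and only if every fixed quadratic form of the covariates is nearly constant on its groups. Spectral clustering of the squared inner products is always sufficient, even if its number of groups grows arbitrarily slowly. The moment order cannot be lowered to two.

\paragraph{An optimal procedure.}
Suppose that the pooled second moment matrix is well conditioned and that of the test point is known. Theorem~\ref{thm:oracle} gives a procedure that runs in time $n^{3+o(1)}$ and, under random effects, has vanishing regret against an oracle. The oracle knows the covariates and all population quantities. It chooses the number of cells, the partition, the penalties (zero included) and weights of bounded $\ell_1$ norm. The improvement over tuned pooling can be an arbitrarily large factor (Proposition~\ref{prop:example}). Under fixed effects, the procedure competes with each covariate-based rule that has boundedly many cells and positive penalties, outside $o(p)$ directions that depend on the rule. We show that some exception of this kind is unavoidable.

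\subsection{Related Work}

We discuss the closest statistical results here. Appendix~\ref{app:related} credits the ideas used in the proofs.

\paragraph{Ensembles of ridge predictors.}
The limiting risk of a single ridge fit is given by \citet{dobriban2018} and \citet{hastie}. \citet{dobriban2020} and \citet{patil2023} treat ensembles on random splits. \citet{rm2021,rm2026} treat known clusters with shifted means. In these works the observations remain independent given the partition, which is generally false once the partition is computed from the sample. Exact analyses of data selection \citep{kolossov,dohmatob} consider prescribed families of rules that score each observation separately. Partitioned kernel ridge regression \citep{tandon,carratino} uses geometric partitions, but it routes each test point to one local model and is analyzed through upper bounds. We know of no earlier optimality result among all partitions for a general covariate law in the proportional regime.

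\paragraph{Resolvents of general sample covariance matrices.}
Deterministic equivalents for vectors with dependent coordinates rest on concentration of quadratic forms \citep{baizhou,yaskov}. This includes the results for mixtures and heterogeneous second moments of \citet{bgc} and \citet{louart}, and the recent local laws of \citet{fan} and \citet{ma}. Theorem~\ref{thm:formula} works on the global scale only, but it drops this hypothesis and holds for all subsamples simultaneously. Dropping the hypothesis is essential here. By Theorem~\ref{thm:sufficient}, if quadratic forms concentrate under the pooled law, then only the cell sizes of a partition matter.

\section{Main Results}

We first fix the model. We then compute the risk of an arbitrary partition, identify the features on which it depends, and use them to choose a partition. Proofs are in the appendix.

\subsection{Setup}

We observe $(x_i,y_i)\in\R^p\times\R$ for $i\in[n]=\{1,\dots,n\}$. All population quantities may depend on $n$, and $\|\cdot\|$ is the Euclidean or operator norm.

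\begin{assumption}\label{ass}
The following hold for fixed constants $\kappa\ge1$ and $\xi\in(0,1]$.
\begin{enumerate}
\item[(i)] \textbf{Covariates:} The $x_i$ are independent, with laws $P_i$. The pooled law $P=n^{-1}\sum_iP_i$ satisfies $\E_P|v^\top x|^{2+\xi}\le\kappa$ for all unit vectors $v$.
\item[(ii)] \textbf{Outcomes:} $y_i=x_i^\top\beta+\varepsilon_i$. The errors are independent of each other and of $(\beta,x_1,\dots,x_n)$, with mean zero and variance $\sigma^2\in[\kappa^{-1},\kappa]$.
\item[(iii)] \textbf{Test Data:} The test covariate has second moment matrix $T$, with spectrum in $[\kappa^{-1},\kappa]$.
\item[(iv)] \textbf{Asymptotic Regime:} $n\to\infty$ and $\gamma=p/n\in[\kappa^{-1},\kappa]$.
\end{enumerate}
\end{assumption}

We write $\Sigma=\E_Pxx^\top$, so that $\|\Sigma\|\le\kappa$. The excess prediction error of a vector $b$ is $\|b-\beta\|_T^2=(b-\beta)^\top T(b-\beta)$. By \emph{random effects} we mean that $\beta$ is independent of the covariates and
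\[
\E\beta\beta^\top=\Omega/p,\qquad \|\Omega\|\le\kappa,\qquad \E\|\beta\|^4\le\kappa .
\]

\begin{remark}
The covariate model of \citet{rm2026} satisfies (i). Their test point has $T=\I$, and their random effects have $\Omega$ proportional to $\I$. Condition (i) also allows any number of sources, singular and noncommuting source covariances, continuous latent structure and heavy tails. Source labels need not be observed.
\end{remark}

A \emph{partition} into $K$ cells is a vector $u\in[K]^n$, and cells may be empty. Let $\theta=(\rho,w)$ collect penalties $\rho_\ell\ge0$ and weights $w_\ell\in\R$. Define
\[
S_\ell=\frac1n\sum_{u_i=\ell}x_ix_i^\top,\qquad
G_\ell=(S_\ell+\rho_\ell\I)^{-1},\qquad
\hat\beta(u,\theta)=\sum_{\ell=1}^Kw_\ell G_\ell\,\frac1n\sum_{u_i=\ell}x_iy_i ,
\]
with the pseudoinverse when $\rho_\ell=0$. Pooling is the case $K=1$, $w_1=1$. Put
\[
D=\I-\sum_\ell w_\ell G_\ell S_\ell,\qquad
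B(u,\theta)=DTD,\qquad
V(u,\theta)=\frac{\sigma^2}{n}\sum_\ell w_\ell^2\tr(TS_\ell G_\ell^2).
\]
Given the covariates, the excess risks under fixed and random effects are
\[
R_\beta(u,\theta)=\beta^\top B(u,\theta)\beta+V(u,\theta),\qquad
R_\Omega(u,\theta)=\tfrac1p\tr\{\Omega B(u,\theta)\}+V(u,\theta).
\]
These expressions remain valid when $u$ is \emph{covariate-based}, that is, a function of $x_1,\dots,x_n$ and possibly of independent randomization.

\subsection{Analysis of Arbitrary Partitions}

A \emph{soft rule} is a measurable map $h$ from $\R^p$ to the probability simplex in $\R^K$. For $\rho_\ell>0$, let $Q_\ell$ be the positive definite solution of
\begin{equation}\label{eq:Q}
Q_\ell^{-1}=\rho_\ell\I+\E_P\left[\frac{h_\ell(x)\,xx^\top}{1+x^\top Q_\ell x/n}\right].
\end{equation}
The quadratic form in the denominator stays inside the expectation. For symmetric $A$, let $Q_\ell[A]$ be the symmetric solution $Y$ of the linear equation
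\begin{equation}\label{eq:QA}
Y=Q_\ell\left(A+\E_P\left[\frac{h_\ell(x)\,(x^\top Yx/n)\,xx^\top}{(1+x^\top Q_\ell x/n)^2}\right]\right)Q_\ell .
\end{equation}
Both solutions exist and are unique by Lemma~\ref{lem:potential} and its proof. With $\bar D=\I-\sum_\ell w_\ell(\I-\rho_\ell Q_\ell)$, set
\begin{align*}
\cR_\Omega(h,\theta)={}&\frac1p\tr(\Omega\bar DT\bar D)
+\frac1p\sum_\ell w_\ell^2\rho_\ell^2\tr\{\Omega(Q_\ell[T]-Q_\ell TQ_\ell)\}\\
&+\frac{\sigma^2}{n}\sum_\ell w_\ell^2\tr\{T(Q_\ell-\rho_\ell Q_\ell[\I])\}.
\end{align*}

\begin{theorem}\label{thm:formula}
Let Assumption~\ref{ass} hold and $\|\Omega\|\le\kappa$. Fix $K$ and a compact set $\Theta\subset(0,\infty)^K\times\R^K$, and write $\Delta(u,h)=\sup_{\theta\in\Theta}|R_\Omega(u,\theta)-\cR_\Omega(h,\theta)|$.
\begin{enumerate}
\item With $u$ ranging over $[K]^n$ and $h$ over soft rules,
\[
\max_u\inf_h\Delta(u,h)\toP0
\qquad\text{and}\qquad
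\sup_h\min_u\Delta(u,h)\toP0 .
\]
In particular, $\min_{u,\,\theta\in\Theta}R_\Omega(u,\theta)=\inf_{h,\,\theta\in\Theta}\cR_\Omega(h,\theta)+o_\P(1)$.
\item Suppose the pairs $(x_i,u_i)$ are independent, and let $h_\ell(x)=\P(u_I=\ell\mid x_I=x)$ for an independent uniform index $I$. Then $\Delta(u,h)\toP0$.
\end{enumerate}
\end{theorem}

Part 2 covers pooling, random splits and known sources. Part 1 says that an algorithm which inspects the whole design, with unlimited computation, gains nothing over the best rule that assigns each observation separately.

\subsection{Analysis of Sufficient Clusterings}

A \emph{stratification} is a possibly data-dependent grouping of $[n]$ into sets called strata. Write $u\sim u'$ if, for every $\ell$, each stratum contributes the same number of observations to cell $\ell$ under $u$ and under $u'$. We call a stratification \emph{sufficient} if
\[
\max_{u\sim u'}\,\sup_{\theta\in\Theta}|R_\Omega(u,\theta)-R_\Omega(u',\theta)|\toP0
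\]
for every $K$, every compact $\Theta\subset(0,\infty)^K\times\R^K$, and all deterministic sequences $0\preceq\Omega\preceq\kappa\I$ and $T$ as in Assumption~\ref{ass}. For a function $f$ on $\R^p$, let
\[
\osc(f)=\min\Big\{\frac1n\sum_{i=1}^n|f(x_i)-c_i|:\ c\in\R^n\text{ is constant on each stratum}\Big\},
\]
and let $q_A(x)=x^\top Ax/p$.

For an integer $m\le n$, the \emph{spectral stratification of order $m$} is defined as follows. Form the $n\times n$ matrix
\begin{equation}\label{eq:W}
W_{ij}=\frac1n\min\left\{\frac{(x_i^\top x_j)^2}{p},\ m^{1/4}\right\}.
\end{equation}
Take $m$ orthogonal eigenvectors with the largest absolute eigenvalues, scaled to have length $\sqrt n$. Round their entries to the nearest point of $\Gamma_m=\{j/m:j\in\mathbb Z,\ |j|\le m^2\}$. Two observations share a stratum if all $m$ of their rounded entries agree. There are at most $(2m^2+1)^m$ strata.

\begin{theorem}\label{thm:sufficient}
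\leavevmode
\begin{enumerate}
\item Under Assumption~\ref{ass}, a stratification is sufficient if and only if $\osc(q_A)\toP0$ for every deterministic sequence $0\preceq A\preceq\I$.
\item Under Assumption~\ref{ass}, the spectral stratification is sufficient whenever $m\to\infty$, however slowly.
\item There are i.i.d.\ covariates with $\Sigma=\I$ and $\|x_i\|^2=p$ for which no stratification with $o(\sqrt n)$ strata is sufficient. Thus $\xi=0$ cannot be allowed.
\end{enumerate}
\end{theorem}

The spectral strata do not depend on $\Omega$, $T$, $\sigma^2$, $K$ or $\theta$. For the usual cluster models, part 1 settles the case of estimated memberships under random effects.

\begin{corollary}\label{cor:sources}
Let Assumption~\ref{ass}(ii)--(iv) hold. Suppose each observation belongs to one of finitely many sources, and that $x_i=\mu_s+\Sigma_s^{1/2}Z_i$ in source $s$. Assume that $\|\mu_s\|$ and $\|\Sigma_s\|$ are bounded and that the $Z_i$ have i.i.d.\ standardized subgaussian coordinates. Then the source labels are sufficient. If the $\Sigma_s$ are equal, a single stratum is sufficient.
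\end{corollary}

So the risk after any covariate-based clustering is determined by its confusion matrix, regardless of which observations it misclassifies. With mean shifts alone, it is determined by the cell sizes. This accounts for the random-split experiment of \citet{rm2026} with ridge learners.

\subsection{Comparison with the Best Partition}\label{sec:procedure}

Theorem~\ref{thm:sufficient} reduces the search over partitions to a search over small tables. For large $n$, let $m=\lceil\log\log\log n\rceil$ and proceed as follows.

\begin{enumerate}
\item \textbf{Hold out.} Independently send each index to batch $H_j$ with probability $1/\log n$, for $j=1,\dots,m$. The remaining indices form the training set. In steps 2 and 3, held-out observations are replaced by zero.
\item \textbf{Stratify.} Compute the spectral stratification of order $m$.
\item \textbf{List candidates.} For each stratum, choose $m$ proportions that are multiples of $1/m$ and sum to one. Split the stratum in index order among $m$ cells in these proportions, rounding the cumulative counts down. Choose positive penalties in $\Gamma_m$ and weights in $\Gamma_m$. Fit the ensemble for every combination of these choices.
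\item \textbf{Form a pilot.} Let $c_j=(\log n)^{m^j}$, and let $[\,\cdot\,]_c$ denote clipping to $[-c,c]$. Starting from $\tilde\beta_0=0$, compute
\[
\tilde\beta_j=\tilde\beta_{j-1}+\frac{\log n}{n\sqrt m}\sum_{i\in H_j}x_i\,[\,y_i-x_i^\top\tilde\beta_{j-1}]_{c_j},\qquad j=1,\dots,m .
\]
\item \textbf{Select.} Let $\hat\beta_{\rm sel}$ be the candidate closest to $\tilde\beta_m$ in $\|\cdot\|_T$.
\end{enumerate}

The pilot may be far from $\beta$ in norm. It is used because it estimates each fixed linear functional of $\beta$ accurately. The logarithm of the number of candidates is at most $e^{O(m\log m)}=o(\log n)$, so the procedure takes $n^{3+o(1)}$ arithmetic operations. Its only input besides the data is $T$.

\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{ass} hold and $\Sigma\succeq\kappa^{-1}\I$.
\begin{enumerate}
\item Under random effects, for every fixed $w_{\max}<\infty$,
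\[
\E\|\hat\beta_{\rm sel}-\beta\|_T^2\le
\E\Big[\inf_{K\le n}\ \inf_{u\in[K]^n}\ \inf_{\rho\in[0,\infty)^K,\ \|w\|_1\le w_{\max}}R_\Omega(u,\theta)\Big]+o(1).
\]
\item Fix $K$, a compact $\Theta\subset(0,\infty)^K\times\R^K$, and any covariate-based rule $\hat u\in[K]^n$. There are a constant $C$ and deterministic subspaces $\mathcal V\subset\R^p$ of codimension $o(p)$ such that, uniformly over fixed $\beta$ with $\|\beta\|\le\kappa$,
\[
\E\|\hat\beta_{\rm sel}-\beta\|_T^2\le\E\min_{\theta\in\Theta}R_\beta(\hat u,\theta)+C\operatorname{dist}(\beta,\mathcal V)+o(1).
\]
\item No estimator satisfies part 2 for all rules with $\mathcal V=\R^p$. Specifically, let $x_i\sim N(0,\I)$, $p=n$ and $T=\I$, and let the errors be Gaussian with a sufficiently large fixed variance. There are $c>0$ and a fixed $\theta$ with positive penalties such that the following holds for large $n$. For every estimator $\check\beta$, some $\beta$ with $\|\beta\|\le2$ and some covariate-based rule $\hat u\in[2]^n$ satisfy $\E R_\beta(\hat u,\theta)\le\E\|\check\beta-\beta\|^2-c$.
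\end{enumerate}
\end{theorem}

For $w_{\max}\ge1$, the infimum in part 1 includes tuned and ridgeless pooling, as well as every convex ensemble on the true clusters or on clusters estimated from the covariates. The next example shows that the choice among these has large consequences, and that it cannot be made from the covariates alone.

\begin{proposition}\label{prop:example}
Fix $J$, and let $\Pi_1,\dots,\Pi_J$ project onto disjoint blocks of $p/J$ coordinates. Take $J$ sources of equal size with laws $N(0,J\Pi_s)$, and let $p/n=1/2$, $T=\I$ and $\sigma^2=1$. All source means are zero and $\Sigma=\I$. For both $\Omega=J\Pi_1$ and $\Omega=\I$, the risk of optimally tuned pooling tends to $\sqrt2-1$.
\begin{enumerate}
\item If $\beta\sim N(0,J\Pi_1/p)$, then $\E\|\hat\beta_{\rm sel}-\beta\|^2\le1/J+o(1)$.
\item If $\beta\sim N(0,\I/p)$, every convex ensemble on the true sources has risk at least $(1-1/J)^2$, while $\E\|\hat\beta_{\rm sel}-\beta\|^2\le\sqrt2-1+o(1)$.
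\end{enumerate}
\end{proposition}

\section{Discussion}

For ridge ensembles under random effects, the heterogeneity that matters is the variation of quadratic forms across observations. Bounded mean shifts produce none in the limit, which explains why partitions of equal sizes are interchangeable in the mean-shift model. Differences in covariance do produce it. With slightly more than two moments, this variation is always approximately finite dimensional, even if the distribution has no clusters, and it can be read from the squared inner products. The covariates therefore supply a short list of partitions, and the outcomes are needed only to choose from that list.

\paragraph{Limitations and future work.}
We prove no convergence rates and report no simulations. The order $m$ grows very slowly and the list of candidates is large, so the procedure establishes what is achievable in polynomial time rather than providing a practical implementation. A natural next step is to optimize the table numerically. The oracle does not include partitions constructed from the outcomes. The fixed-effects guarantee excludes $o(p)$ directions, which may include those of the cluster means. Mean shifts of diverging norm, misspecified models and nonlinear base learners are also outside our analysis.

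\appendix
\section{Appendix}

\subsection{Further Related Work}\label{app:related}

\paragraph{Regularity and kernels.}
Replacing a search over partitions by a search over tables is the method of \citet{frieze} for dense graph problems. Regularity for unbounded kernels under moment conditions was developed by \citet{borgs}. The ensemble risk is not a cut functional of $W$, and most of our work lies in showing that the method applies to it. The passage from arbitrary quadratic forms to one squared inner product kernel in Lemma~\ref{lem:types} parallels the use of the pretty good measurement by \citet{konig}. That suitable kernels separate Gaussian classes by covariance is shown by \citet{cbg}.

\paragraph{Interpolation and validation.}
For Gaussian designs, spectral statistics concentrate fast enough for a direct union bound over partitions \citep{guionnet}. This is false under Assumption~\ref{ass}. We instead reveal observations one at a time and replace the unrevealed ones by a deterministic equivalent, as in the martingale argument of \citet{cheng}. Deterministic equivalents for log-determinants appear in \citet{hachem}. Our pilot adapts the idea of \citet{kong} of estimating polynomials in $\Sigma$ from distinct observations.

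\subsection{Background Results}

Constants $C$ may depend on $\kappa$, $\xi$, $K$, $\Theta$ and the number $\lambda$ below. They do not depend on $n$ or on the accuracy parameters $\delta$ and $\epsilon$. Limits are proved for every sequence of admissible models, and therefore hold uniformly over such models.

We use the following consequence of the matrix Chernoff bound \citep[Theorem 1.1]{tropp}. Suppose a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $b$, has a mean with spectrum in $[a_-,a_+]$. Then the sum has spectrum in $[a_-/2,2a_+]$ with probability at least $1-2pe^{-a_-/(8b)}$.

We also use two elementary facts. First, rounding a function of mean square at most one to $\Gamma_s$ causes a mean absolute error of at most $2/s$. Second, $r(x)=\|x\|^2/p$ satisfies $\E_Pr^{1+\xi/2}\le\kappa$ by Jensen's inequality, so
\begin{equation}\label{eq:tail}
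\E_P[r\mathbf 1\{r>r_0\}]\le\kappa r_0^{-\xi/2}.
\end{equation}

\subsection{Proof of Main Results}

The proofs rest on two lemmas. The first says that quadratic forms can distinguish only boundedly many types of observation, up to a small error. The second describes a deterministic counterpart of the log-determinant.

Write $\kk(x,x')=(x^\top x')^2/p$ and $\mathcal Kf(x)=\int\kk(x,x')f(x')\,dP(x')$.

\begin{lemma}\label{lem:types}
Let $\delta>0$ and $r_0\ge1$, and let $A$ range over symmetric matrices with $\|A\|\le1$.
\begin{enumerate}
\item[(a)] There is $M=M(\delta,r_0,\kappa,\xi)$ such that for every $A$ some $f$ with $|f|\le M$ satisfies $\E_P[|q_A-\mathcal Kf|\mathbf 1\{r\le r_0\}]\le\delta$.
\item[(b)] There is $L=L(\delta,\kappa,\xi)$ and a deterministic partition of $\R^p$ into sets, called \emph{types}, each of probability at least $1/L$, such that every $q_A$ is within $\delta$ in $L^1(P)$ of a function that is constant on types.
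\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to obtain a fixed multiple of $\delta$ in each bound. Let $\mathcal H$ be the $L^2$ space of $P$ restricted to $\{r\le r_0\}$, with its elements extended by zero. Give symmetric matrices the inner product $\tr(AA')/p$, and let $\mathcal J$ map $A$ to the restriction of $q_A$ in $\mathcal H$. Then $\mathcal J^*f=\E_P[fxx^\top]$, so $\mathcal J\mathcal J^*$ is the integral operator on $\mathcal H$ with kernel $\kk$. For $r(x)\le r_0$, Assumption~\ref{ass}(i) gives
\begin{equation}\label{eq:rows}
\int\kk(x,x')\,dP(x')\le\kappa r_0,\qquad
\int(\kk(x,x')-s)_+\,dP(x')\le\kappa r_0^{1+\xi/2}s^{-\xi/2}.
\end{equation}
Choose $s$ so that the last bound is at most $\delta^2/2$. By the Schur test, the kernel $(\kk-s)_+$ has operator norm at most $\delta^2/2$ on $\mathcal H$. The kernel $\min(\kk,s)$ has Hilbert--Schmidt norm at most $s$. Hence at most $N_0=4s^2/\delta^4$ eigenvalues of $\mathcal J\mathcal J^*$ exceed $\delta^2$. Let $\Pi$ project onto the corresponding orthonormal eigenfunctions $\phi_j$. Since $\|(1-\Pi)\mathcal J\|\le\delta$ and $|q_A|\le r$,
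\[
\|\mathcal JA-\Pi\mathcal JA\|_{\mathcal H}\le\delta,\qquad\|\Pi\mathcal JA\|_{\mathcal H}\le r_0 .
\]

For (a), write $\Pi\mathcal JA=\mathcal J\mathcal J^*f_0$ with $\|f_0\|_{\mathcal H}\le r_0/\delta^2$, and take $f=f_0\mathbf 1\{|f_0|\le M\}$. Then $\E_P|f-f_0|\le r_0^2/(\delta^4M)$. By \eqref{eq:rows} and symmetry of $\kk$, the error in (a) is at most $\delta+\kappa r_0^3/(\delta^4M)$. This is at most $2\delta$ for large $M$.

For (b), choose $r_0$ so that \eqref{eq:tail} is at most $\delta$. Then $q_A$ is within $2\delta$ in $L^1(P)$ of a sum $\sum_j\alpha_j\phi_j$ with $\sum_j|\alpha_j|\le r_0\sqrt{N_0}$. Round each $\phi_j$ to $\Gamma_{s'}$, with $s'$ so large that this adds at most $\delta$ to the error. The rounded functions have at most $L_0$ joint level sets, and the resulting approximants are bounded by some $M_0$. Both $L_0$ and $M_0$ depend only on $\delta,\kappa,\xi$. For $L\ge L_0$, merge all level sets of probability below $1/L$ into a most probable one. This adds at most $2M_0L_0/L$ to the error, which is at most $\delta$ for large $L$.
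\end{proof}

Write $g_Q(z)=\log(1+z^\top Qz/n)$, in any dimension. Let $t(x)$ be the type containing $x$, and let $\bar f=\E_P[f\mid t]$. On $\R^p$, the function $g_Q$ is a $\gamma$-Lipschitz function of $q_Q$. The $L^1$ error of $\bar f$ is at most twice that of any other function of the type. Thus, for fixed $\lambda>0$,
\begin{equation}\label{eq:gtype}
\E_P|g_Q-\bar g_Q|\le C\delta\qquad\text{for all }0\preceq Q\preceq\lambda^{-1}\I .
\end{equation}

Next, call a measure $\nu$ on $\R^N$ \emph{admissible} if it has mass at most $2$ and $\int|v^\top z|^{2+\xi}d\nu\le2\kappa$ for all unit $v$. For $\Lambda\succeq\lambda\I$, define
\[
\Phi(\Lambda,\nu)=\min_{Q\succ0}\Big\{\tr(\Lambda Q)-\log\det Q-N+n\int g_Q\,d\nu\Big\}.
\]
Note that $\Phi(\Lambda,0)=\log\det\Lambda$.

\begin{lemma}\label{lem:potential}
Let $\nu,\nu'$ be admissible and $\Lambda\succeq\lambda\I$. The constants below depend only on $\lambda,\kappa,\xi$.
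\begin{enumerate}
\item[(a)] The minimizer $Q=Q(\Lambda,\nu)$ exists. It is the unique positive definite solution of
$Q^{-1}=\Lambda+\int zz^\top(1+z^\top Qz/n)^{-1}d\nu$. In particular, $Q\preceq\lambda^{-1}\I$.
\item[(b)] $n\int g_{Q(\Lambda,\nu')}\,d(\nu'-\nu)\le\Phi(\Lambda,\nu')-\Phi(\Lambda,\nu)\le n\int g_{Q(\Lambda,\nu)}\,d(\nu'-\nu)$.
\item[(c)] $Q$ is smooth in $\Lambda$. Along $\Lambda+sE$, with $E$ symmetric and $\|E\|\le1$, the derivatives in $s$ satisfy $\dot\Phi=\tr(EQ)$, $\pm\dot Q\preceq CQ$ and $\pm\ddot Q\preceq CQ$.
\item[(d)] If $\|\int zz^\top d|\nu'-\nu|\|\le\eta\le\lambda/2$, then $\sup_z|g_{Q(\Lambda,\nu')}(z)-g_{Q(\Lambda,\nu)}(z)|\le C\eta$.
\item[(e)] For every $z_0$, we have $|\Phi(\Lambda+z_0z_0^\top/n,\nu)-\Phi(\Lambda,\nu)-g_Q(z_0)|\le Cn^{-\xi/3}g_Q(z_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The objective diverges at infinity and at the boundary of the cone, so a minimizer exists. Its first-order condition is $M=\Lambda+\Psi(M)$, where
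\[
M=Q^{-1},\qquad\Psi(M)=\int a(z)zz^\top d\nu,\qquad a(z)=\frac1{1+z^\top M^{-1}z/n}.
\]
The map $\Psi$ is monotone, and $\Psi(\tau M)\preceq\tau\Psi(M)$ for $\tau\ge1$. Given two solutions, take the least $\tau\ge1$ with $\tilde M\preceq\tau M$. Then $\tilde M\preceq\Lambda+\tau\Psi(M)=\tau M-(\tau-1)\Lambda$, which forces $\tau=1$. By symmetry, $\tilde M=M$.

(b) Insert each minimizer into the other objective.

(c) Since $\|\Psi(M)\|\le C$ and $\Lambda\succeq\lambda\I$, the solution satisfies $\Psi(M)\preceq(1-c)M$ for a constant $c>0$. Put $\|E\|_M=\|Q^{1/2}EQ^{1/2}\|$. The derivative
\[
\Psi'[E]=\int a(z)^2\,\frac{z^\top QEQz}{n}\,zz^\top d\nu
\]
preserves positive semidefiniteness. The first and second derivatives of $a(z)$ in the direction $E$ are bounded in absolute value by $a(z)\|E\|_M$ and $4a(z)\|E\|_M^2$. Hence
\[
\|\Psi'[E]\|_M\le(1-c)\|E\|_M,\qquad\|\Psi''[E,E]\|_M\le4\|E\|_M^2 .
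\]
The implicit function theorem gives
\begin{equation}\label{eq:Mdot}
\dot M=(\mathrm{Id}-\Psi')^{-1}E,\qquad\ddot M=(\mathrm{Id}-\Psi')^{-1}\Psi''[\dot M,\dot M].
\end{equation}
Both are bounded in $\|\cdot\|_M$, because $\|E\|_M\le1/\lambda$. Now use $\dot Q=-Q\dot MQ$ and $\ddot Q=2Q\dot MQ\dot MQ-Q\ddot MQ$. The formula for $\dot\Phi$ follows from the first-order condition. With $Y=-\dot Q$, the first identity in \eqref{eq:Mdot} takes the form \eqref{eq:QA}, which is therefore uniquely solvable.

(d) Let $Q'=Q(\Lambda,\nu')$ and $E=\int zz^\top(1+z^\top Q'z/n)^{-1}d(\nu'-\nu)$. Then $\|E\|\le\eta$, and $Q'=Q(\Lambda+E,\nu)$ by (a). Integrating (c), with $\lambda/2$ in place of $\lambda$, gives $e^{-C\eta}Q\preceq Q'\preceq e^{C\eta}Q$. This implies the claim.

(e) Let $v=z_0/\sqrt n\ne0$. Along $\Lambda+svv^\top$, put $\varphi(s)=v^\top Qv=\dot\Phi$. Then
\[
\Psi'[vv^\top]=\varphi\int b(z)zz^\top d\nu,\qquad b(z)=\frac{a(z)^2(z^\top Qv)^2}{n\varphi}.
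\]
By Cauchy--Schwarz, $0\le b\le1$. Also $\int b\,d\nu\le v^\top Q\Psi(M)Qv/(n\varphi)\le1/n$. H\"older's inequality gives $\|\int b\,zz^\top d\nu\|\le Cn^{-\xi/(2+\xi)}\le Cn^{-\xi/3}$. Expanding \eqref{eq:Mdot} as a geometric series yields
\[
0\preceq\dot M-vv^\top\preceq Cn^{-\xi/3}\varphi M .
\]
Since $\dot\varphi=-v^\top Q\dot MQv$, the derivative of $1/\varphi$ lies in $[1,1+Cn^{-\xi/3}]$. Therefore $\varphi(s)=(1+O(n^{-\xi/3}))/(s+1/\varphi(0))$. Integrating over $s\in[0,1]$ proves (e).
\end{proof}

\subsubsection{A Uniform Law over Partitions}

Given $u\in[K]^n$, put $z_i=e_{u_i}\otimes x_i\in\R^{Kp}$, where $e_1,\dots,e_K$ is the standard basis. Then
\[
\mathbf S_u=\frac1n\sum_iz_iz_i^\top=\operatorname{diag}(S_1,\dots,S_K).
\]
For $h:\R^p\to[0,\infty)^K$, let $\nu_h$ be the sum over $\ell$ of the images of the measures $h_\ell P$ under $x\mapsto e_\ell\otimes x$. It is admissible if $\sum_\ell h_\ell\le2$, and we extend the definition of $\cR$ to such $h$. Given types of accuracy $\delta$ from Lemma~\ref{lem:types}(b), define
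\[
h^u_\ell(x)=\frac{\#\{i:u_i=\ell,\ t(x_i)=t(x)\}}{nP(t(x))}.
\]
The sum $\sum_\ell h_\ell^u$ does not depend on $u$. By Chebyshev's inequality, for fixed $\delta$,
\begin{equation}\label{eq:counts}
\sup_x\Big|\sum_\ell h^u_\ell(x)-1\Big|\toP0 .
\end{equation}

\begin{proposition}\label{prop:logdet}
Fix $K$, $\lambda$, $C_1$ and $\epsilon>0$. For all sufficiently small fixed $\delta$, and every deterministic set $\mathcal L$ of at most $e^{C_1n}$ matrices $\Lambda\succeq\lambda\I$ of size $Kp$, with probability tending to one,
\[
\max_{u\in[K]^n}\max_{\Lambda\in\mathcal L}\big|\log\det(\Lambda+\mathbf S_u)-\Phi(\Lambda,\nu_{h^u})\big|\le\epsilon n .
\]
\end{proposition}

\begin{proof}
The statement does not depend on the order of the observations, so put them in uniformly random order. Let $\mathcal F_i$ record the first $i$ original indices and their covariates. Given $\mathcal F_{i-1}$, the law of $x_i$ is the average of the unused $P_j$. It is therefore bounded above by the measure $nP/(n-i+1)$.

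Let $g_*=g_{\I/\lambda}$ on $\R^p$ and $Y=1+g_*+\bar g_*$. Then $\E_PY^4\le C$. By Chebyshev's inequality and \eqref{eq:counts}, the event
\[
\mathcal E=\Big\{\sum_\ell h^u_\ell\le2,\quad\sum_iY(x_i)^2\le Cn\Big\}
\]
has probability tending to one. It does not depend on $u$ or $\Lambda$.

\emph{Step 1: interpolation.} Work on $\mathcal E$. Define $h^{(i)}$ like $h^u$, but counting only the observations $j>i$. Let
\[
\nu_i=\nu_{h^{(i)}},\qquad\Lambda_i=\Lambda+\frac1n\sum_{j\le i}z_jz_j^\top,\qquad\Phi_i=\Phi(\Lambda_i,\nu_i).
\]
We must bound $\Phi_n-\Phi_0$. Put $Q_i=Q(\Lambda_{i-1},\nu_i)$ and $f_i(x)=g_{Q_i}(e_{u_i}\otimes x)$. Lemma~\ref{lem:potential}(e) gives
\[
\Phi_i-\Phi(\Lambda_{i-1},\nu_i)=f_i(x_i)+O(n^{-\xi/3}Y(x_i)).
\]
The measure $n(\nu_{i-1}-\nu_i)$ is the law of $e_{u_i}\otimes x$ under $P(\cdot\mid t(x_i))$, and $|h^{(i-1)}-h^{(i)}|\le L/n$ in each coordinate. So Lemma~\ref{lem:potential}(b) and (d) give
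\[
\Phi_{i-1}-\Phi(\Lambda_{i-1},\nu_i)=\bar f_i(x_i)+O(L/n).
\]

The matrix $Q_i$ depends on later observations, but only through the table $h^{(i)}$. Divide $[n]$ into consecutive blocks of length at most $\lceil\sqrt n\rceil$, using at most $\lceil\sqrt n\rceil$ blocks. Let $i^*$ be the last index in the block of $i$. Define $g_i$ like $f_i$, with $h^{(i^*)}$ in place of $h^{(i)}$. By Lemma~\ref{lem:potential}(d), $\sup|g_i-f_i|\le CL/\sqrt n$. Hence, uniformly in $u$ and $\Lambda$,
\begin{equation}\label{eq:telescope}
|\Phi_n-\Phi_0|\le\sum_i|g_i(x_i)-\bar g_i(x_i)|+o(n).
\end{equation}
The sequence of tables $(h^{(i^*)})_i$ has at most $(n+1)^{KL\lceil\sqrt n\rceil}=e^{o(n)}$ possible values.

\emph{Step 2: a union bound.} Now fix $u$, $\Lambda$, and a deterministic value of this sequence of tables with $\sum_\ell h_\ell\le2$ throughout. Define $g_i$ from these values, without conditioning on $\mathcal E$. The function $g_i$ is $\mathcal F_{i-1}$-measurable. It equals $g_Q$ for a $p\times p$ diagonal block $Q\preceq\lambda^{-1}\I$, so \eqref{eq:gtype} applies to it.

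Let $\zeta_i=\min\{1,|g_i(x_i)-\bar g_i(x_i)|\}$, and fix $\eta\in(0,1)$. For $i\le(1-\eta)n$, we have $\E[\zeta_i\mid\mathcal F_{i-1}]\le C\delta/\eta$. Set $a=(C_1+\log K+2)/\eta$, and take $\delta$ so small that $Ce^a\delta/\eta\le1$. Then
\[
\E[e^{a\zeta_i}\mid\mathcal F_{i-1}]\le1+e^a\E[\zeta_i\mid\mathcal F_{i-1}]\le e,
\qquad
\P\Big(\sum_{i\le(1-\eta)n}\zeta_i>\eta n\Big)\le e^{-(C_1+\log K+1)n}.
\]
There are at most $K^ne^{C_1n+o(n)}$ choices of the fixed values. With probability tending to one, $\sum_{i\le n}\zeta_i\le3\eta n$ for all of them. This includes the choices realized in Step 1.

Finally, $|g_i-\bar g_i|(x_i)\le\zeta_iY(x_i)$. On $\mathcal E$, Cauchy--Schwarz bounds the sum in \eqref{eq:telescope} by $C\sqrt\eta\,n$. Choose $\eta$ with $C\sqrt\eta<\epsilon$.
\end{proof}

We now pass from determinants to risks. Let $\lambda$ be half the smallest penalty in $\Theta$, and put
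\[
d(h,h')=\sum_\ell\ \sup_{0\preceq Q\preceq\I/\lambda}\big|\E_P[(h_\ell-h'_\ell)g_Q]\big| .
\]
Below, $R_A$ and $\cR_A$ denote $R_\Omega$ and $\cR_\Omega$ with $\Omega$ replaced by a symmetric matrix $A$.

\begin{proposition}\label{prop:risk}
Fix $K$ and $\Theta$. Let $\mathcal A$ be a deterministic set of at most $3^p$ symmetric matrices of norm at most $\kappa$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ and all sufficiently small fixed $\delta$, with probability tending to one, $|R_A(u,\theta)-\cR_A(h^u,\theta)|\le\epsilon$ for all $u\in[K]^n$, $\theta\in\Theta$ and $A\in\mathcal A$.
\item[(b)] If $\sum_\ell h_\ell\le2$ and $\sum_\ell h'_\ell\le2$, then $|\cR_A(h,\theta)-\cR_A(h',\theta)|\le Cd(h,h')^{1/3}$ for all $\theta\in\Theta$ and $A\in\mathcal A$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $G_\ell S_\ell=\I-\rho_\ell G_\ell$ and $S_\ell G_\ell^2=G_\ell-\rho_\ell G_\ell^2$. So $R_A$ is a deterministic term plus a linear combination, with bounded coefficients, of boundedly many quantities
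\begin{equation}\label{eq:traces}
n^{-1}\tr(A_1G_\ell),\qquad n^{-1}\tr(A_1G_\ell A_2G_j),\qquad A_1,A_2\in\{\I,A,T,AT+TA\}.
\end{equation}
Let $\Lambda_\rho=\operatorname{diag}(\rho_1\I,\dots,\rho_K\I)$ and $\mathbf G=\operatorname{diag}(G_1,\dots,G_K)$. The first and second derivatives of $\log\det(\Lambda+\mathbf S_u)$ at $\Lambda_\rho$ are $\tr(E_1\mathbf G)$ and $-\tr(E_1\mathbf GE_2\mathbf G)$. Placing $A_1,A_2$ in block $(\ell,\ell)$ of $E_1,E_2$ gives the first trace in \eqref{eq:traces} and, up to sign, the second with $j=\ell$. For $j\ne\ell$, placing them in blocks $(\ell,j)$ and $(j,\ell)$ gives the second derivative $-2\tr(A_1G_\ell A_2G_j)$.

Take the same derivatives of $\Phi(\Lambda,\nu_h)$. By uniqueness, $Q(\Lambda_\rho,\nu_h)$ is block diagonal, with blocks \eqref{eq:Q}. By Lemma~\ref{lem:potential}(c) and \eqref{eq:Mdot}, the diagonal directions give $\tr(A_1Q_\ell)$ and $-\tr(A_1Q_\ell[A_2])$. In an off-diagonal direction $\Psi'[E_2]=0$, because every $z$ in the support of $\nu_h$ lies in a single block. The second derivative is then $-2\tr(A_1Q_\ell A_2Q_j)$. Substituting these expressions for those in \eqref{eq:traces} turns $R_A$ into $\cR_A$.

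Along $\Lambda_\rho+sE$, with $\|E\|\le1$ and $|s|\le\lambda$, both $n^{-1}\log\det(\Lambda+\mathbf S_u)$ and $n^{-1}\Phi$ have third derivatives bounded by $C$. Suppose two functions with this property differ by at most $\eta\le C$ at $s=0$ and $s=\pm s_0$, where $s_0=\min(\eta^{1/3},\lambda)$. By Taylor's formula, their first two derivatives at zero differ by at most $C\eta^{1/3}$. Mixed derivatives follow by polarization.

Part (b) follows because $|\Phi(\Lambda,\nu_h)-\Phi(\Lambda,\nu_{h'})|\le nd(h,h')$ by Lemma~\ref{lem:potential}(b). For (a), apply Proposition~\ref{prop:logdet} to the matrices $\Lambda_\rho+sE$ just used, for $A\in\mathcal A$ and $\rho$ in a grid of mesh $1/n$. There are $e^{O(n)}$ of them. The grid suffices because both normalized functions are $C$-Lipschitz in $\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}

Fix a small $\delta$. Given $u$, let $h=h^u/\sum_\ell h^u_\ell$. By \eqref{eq:counts}, $d(h,h^u)=o_\P(1)$ uniformly in $u$.

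Conversely, let $h$ be a soft rule. Since $\E_P[(h_\ell-\bar h_\ell)g_Q]=\E_P[h_\ell(g_Q-\bar g_Q)]$, \eqref{eq:gtype} gives $d(h,\bar h)\le C\delta$. Let $u$ split the observations of each type in the proportions $\bar h$, up to rounding. Then $d(h^u,\bar h)=o_\P(1)$ uniformly in $h$, again by \eqref{eq:counts}.

In the setting of part 2, $\E h^u(x)=\bar h(x)$ for each $x$. Chebyshev's inequality gives $d(h^u,\bar h)=o_\P(1)$ there as well.

In all three cases $d(h,h^u)\le C\delta+o_\P(1)$. Apply both parts of Proposition~\ref{prop:risk} with $\mathcal A=\{\Omega\}$, and let $\epsilon$ and $\delta$ tend to zero. \qed

\subsection{Proof of Theorem~\ref{thm:sufficient} and Corollary~\ref{cor:sources}}

\paragraph{Part 1, the condition implies sufficiency.}
Assume the condition on $\osc(q_A)$. We prove the stronger statement that, for every $\mathcal A$ as in Proposition~\ref{prop:risk},
\begin{equation}\label{eq:strong}
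\max_{A\in\mathcal A}\ \max_{u\sim u'}\ \sup_{\theta\in\Theta}|R_A(u,\theta)-R_A(u',\theta)|\toP0 .
\end{equation}
If $u\sim u'$, then $\mathbf 1\{u_i=\ell\}-\mathbf 1\{u_i'=\ell\}$ sums to zero over each stratum. Therefore
\[
\big|\E_P[(h^u_\ell-h^{u'}_\ell)g_Q]\big|
=\Big|\frac1n\sum_i\big(\mathbf 1\{u_i=\ell\}-\mathbf 1\{u'_i=\ell\}\big)\bar g_Q(x_i)\Big|\le\osc(\bar g_Q).
\]
As functions of the type, the $\bar g_Q$ with $0\preceq Q\preceq\I/\lambda$ are vectors with at most $L$ coordinates, each bounded by $CL$. They have a $\delta$-net in the supremum norm, indexed by a deterministic set $\mathcal N$ of such matrices whose size is bounded in $n$. It follows that
\[
\sup_Q\osc(\bar g_Q)\le\delta+\max_{Q\in\mathcal N}\Big\{\frac1n\sum_i|\bar g_Q-g_Q|(x_i)+\gamma\osc(q_Q)\Big\}\le C\delta+o_\P(1).
\]
The last step uses \eqref{eq:gtype}, Chebyshev's inequality and the hypothesis. So $d(h^u,h^{u'})\le C\delta+o_\P(1)$ uniformly over $u\sim u'$. Proposition~\ref{prop:risk} gives \eqref{eq:strong}.

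\paragraph{Part 1, sufficiency implies the condition.}
Let $0\preceq A\preceq\I$, and sort each stratum by $q_A(x_i)$. From a stratum of size $s$, put the top $\lfloor s/2\rfloor$ indices in $I_+$ and the bottom $\lfloor s/2\rfloor$ in $I_-$. Let $u_\pm$ have first cell $I_\pm$, with all other indices in the second cell. Then $u_+\sim u_-$. Since medians minimize absolute error,
\[
\osc(q_A)=\frac1n\sum_{i\in I_+}q_A(x_i)-\frac1n\sum_{i\in I_-}q_A(x_i).
\]
Take $\Omega=A$, $T=\I$, $w=(1,0)$ and both penalties equal to $\rho$. The function $\psi(s)=(1+s/\rho)^{-2}-1+2s/\rho$ is convex and increasing on $[0,\infty)$, and $0\le\psi(s)\le\min(3s^2/\rho^2,2s/\rho)$. With $S=n^{-1}\sum_ix_ix_i^\top$, we get
\[
0\le R_A(u_\pm,\theta)-\frac{\tr A}p+\frac2{n\rho}\sum_{i\in I_\pm}q_A(x_i)\le\frac{\tr\psi(S)}p+\frac{\sigma^2\tr S}{n\rho^2}=:\mathrm{err}.
\]
Write $S=S'+S''$, where $S'$ collects the observations with $r(x_i)\le r_0$ for some $r_0\ge1$. Independence gives $\E\tr S'^2\le r_0^2p^2/n+\tr\Sigma^2\le Cr_0^2p$. By \eqref{eq:tail}, $\E\tr S''\le\kappa r_0^{-\xi/2}p$. Convexity gives $\tr\psi(S)\le6\tr S'^2/\rho^2+2\tr S''/\rho$. Consequently,
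\[
\osc(q_A)\le\frac\rho2\,|R_A(u_+,\theta)-R_A(u_-,\theta)|+\frac\rho2\,\mathrm{err},
\qquad
\E[\rho\,\mathrm{err}]\le C\big(r_0^2/\rho+r_0^{-\xi/2}\big).
\]
Let $n$, then $\rho$, then $r_0$ tend to infinity.

\paragraph{Part 2.}
Fix $\delta$, $r_0$ and $0\preceq A\preceq\I$. Take $f$ and $M$ from Lemma~\ref{lem:types}(a), and put $\mathbf f=(f(x_i))_{i\le n}$. Let $\mathcal K_m$ be the integral operator with kernel $\min(\kk,m^{1/4})$. By \eqref{eq:rows}, $\mathcal K_mf-\mathcal Kf\to0$ uniformly on $\{r\le r_0\}$. Conditioning on $x_i$, and bounding the term $j=i$ separately, gives
\[
\E|(W\mathbf f)_i-\mathcal K_mf(x_i)|\le3Mm^{1/4}/\sqrt n\to0 .
\]

Let $\omega_j$ be the eigenvalues of $W$ in decreasing order of absolute value, with eigenvectors $v_j$ of length $\sqrt n$. Then $W\mathbf f=\sum_j\omega_j\alpha_jv_j$, where $\sum_j\alpha_j^2\le M^2$ and $\sum_j\omega_j^2\le m^{1/2}$. The sum over $j>m$ has root mean square at most $M|\omega_m|\le Mm^{-1/4}$. Rounding $v_1,\dots,v_m$ changes the rest by at most $2Mm^{-3/4}$ in mean absolute value. Hence some vector $c$ that is constant on strata satisfies $n^{-1}\sum_i|(W\mathbf f)_i-c_i|\le3Mm^{-1/4}$.

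Clip $c$ to $[-r_0,r_0]$. If $r(x_i)\le r_0$, this does not increase $|q_A(x_i)-c_i|$. Otherwise, the difference after clipping is at most $2r(x_i)$. Thus
\[
\E\osc(q_A)\le\delta+2\kappa r_0^{-\xi/2}+o(1).
\]
Since $\delta$ and $r_0$ are arbitrary, part 1 applies.

\paragraph{Part 3.}
Let $p=n$, and let each $x_i$ be $\sqrt p$ times a uniformly chosen coordinate vector. Take $\Omega=T=\I$, $\sigma^2=1$, $w=(1/2,1/2)$ and $\rho=(1,1)$. The risk is a sum over coordinates. A coordinate observed exactly twice contributes $(4/9+1/18)/p=1/(2p)$ if its two observations share a cell. It contributes $(1/4+1/8)/p=3/(8p)$ if they do not. The number of such coordinates is $(1+o_\P(1))\,p/(2e)$.

Classify these pairs of observations by the strata of their two members. There are $o(n)$ classes, so all but $o(n)$ pairs can be matched within their class. Consider matched pairs $(i,i')$ and $(j,j')$, where $i,j$ share a stratum and $i',j'$ share a stratum. Let $u$ put $i,i'$ in cell 1 and $j,j'$ in cell 2. Let $u'$ put $i,j'$ in cell 1 and $j,i'$ in cell 2. Put all remaining observations in cell 1. Then $u\sim u'$, and the risks differ by $1/(16e)+o_\P(1)$. \qed

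\paragraph{Proof of Corollary~\ref{cor:sources}.}
Assumption~\ref{ass}(i) holds with $\xi=1$ and a large enough $\kappa$. For $\|A\|\le1$ and an observation from source $s$, a variance calculation gives $\E|q_A(x_i)-\tr(A\Sigma_s)/p|=O(p^{-1/2})$. Apply Theorem~\ref{thm:sufficient}(1). \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

A superscript $\circ$ marks quantities computed with the held-out observations set to zero. Given the batches, the modified covariates still satisfy Assumption~\ref{ass}(i). Hence \eqref{eq:strong} holds for $R^\circ$ and the strata of step 2. The risks are bounded on $\Theta$, so this convergence also holds in mean, uniformly over the batches and over $\mathcal A$. Let $\mathcal M$ be the list of candidates, and recall that $|\mathcal M|=n^{o(1)}$.

\begin{lemma}\label{lem:select}
Uniformly in $\beta$,
\[
\E\big[\|\hat\beta_{\rm sel}-\beta\|_T^2\mid\beta\big]\le\E\Big[\min_{(u,\theta)\in\mathcal M}R^\circ_\beta(u,\theta)\,\Big|\,\beta\Big]+o(1)(1+\|\beta\|)^3 .
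\]
\end{lemma}

\begin{proof}
Let $\Sigma^{(j)}=(\log n/n)\sum_{i\in H_j}\E x_ix_i^\top$, whose mean over the choice of batches is $\Sigma$. Assumption~\ref{ass}(i) gives $\|\E x_ix_i^\top\|\le(\kappa n)^{2/(2+\xi)}$. By the matrix Chernoff bound, all $\Sigma^{(j)}$ have spectrum in $[1/(2\kappa),2\kappa]$ with probability at least $1-1/n$, for large $n$. Condition on $\beta$ and on batches with this property.

Write the $j$th increment of the pilot as its conditional mean given the earlier batches, plus a martingale difference $m^{-1/2}N_j$. This gives
\[
\tilde\beta_j-\beta=(\I-m^{-1/2}\Sigma^{(j)})(\tilde\beta_{j-1}-\beta)+m^{-1/2}(N_j+\chi_j),
\]
where $\chi_j$ is the bias caused by clipping. For unit $v$, we have $\E(v^\top N_j)^2\le Cc_j^2\log^2n/n$. The conditional mean of the increment has norm at most $Cc_j\log n$. So the increment has root mean square norm at most $Cc_j\log n$, and $\E\|\tilde\beta_j\|^2\le c_j^3$ for $0\le j\le m$ and large $n$.

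Next, $|s-[s]_c|\le|s|^{1+\xi}c^{-\xi}$. H\"older's inequality therefore gives
\[
\|\chi_j\|\le C(\log n)\,c_j^{-\xi}(1+\|\tilde\beta_{j-1}-\beta\|)^2 .
\]
Since $c_j=c_{j-1}^m$ and $m\to\infty$, we obtain $\E\|\chi_j\|\le(1+\|\beta\|)^2/\log n$ for large $n$. Also, $\|\I-m^{-1/2}\Sigma^{(j)}\|\le1-1/(2\kappa\sqrt m)$ for large $n$. Solving the recursion gives $\tilde\beta_m-\beta=U_1+U_2$, where $U_1$ collects the martingale differences and
\[
\sup_{\|v\|=1}\E(v^\top U_1)^2\le n^{-1+o(1)},\qquad
\E\|U_2\|\le(1+\|\beta\|)^2\Big(e^{-\sqrt m/(2\kappa)}+\frac m{\log n}\Big).
\]
Here we used $\log c_m=m^m\log\log n=o(\log n)$.

Let $\hat\beta_a$, $a\in\mathcal M$, be the fitted candidates. Expanding squares in the definition of $\hat\beta_{\rm sel}$ yields
\[
\|\hat\beta_{\rm sel}-\beta\|_T^2\le\min_a\|\hat\beta_a-\beta\|_T^2+4\max_a|\hat\beta_a^\top T(U_1+U_2)| .
\]
The expectation of the first term on the right is at most $\E\min_{\mathcal M}R^\circ_\beta$. Every candidate has $\|w\|_1\le m^2$ and penalties at least $1/m$. Hence $\max_a\|\hat\beta_a\|\le m^2(\|\beta\|+\sqrt{m/n}\,\|\varepsilon\|)$. The candidates are conditionally independent of $(U_1,U_2)$, so the second term has expectation at most
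\[
Cm^{5/2}(1+\|\beta\|)\big\{|\mathcal M|^{1/2}n^{-1/2+o(1)}+\E\|U_2\|\big\}=o(1)(1+\|\beta\|)^3 .
\]
The exceptional batches contribute at most $Cm^5(1+\|\beta\|)^2/n$.
\end{proof}

\begin{lemma}\label{lem:cover}
Fix $K$ and $\Theta$. To each $u\in[K]^n$ one can assign a candidate partition $u^\dagger\in[K]^n$ such that, uniformly over $\mathcal A$ as in Proposition~\ref{prop:risk},
\[
\E\max_{A\in\mathcal A}\ \max_u\ \sup_{\theta\in\Theta}|R_A(u,\theta)-R^\circ_A(u^\dagger,\theta)|\to0 .
\]
\end{lemma}

\begin{proof}
Deleting or relabeling $s$ observations changes each $G_\ell$ by a matrix of rank at most $s$ and bounded norm. By \eqref{eq:traces}, it changes $R_A$ by at most $Cs/n$. The expected fraction of held-out observations is $m/\log n\to0$, so we may replace $R_A(u,\theta)$ by $R^\circ_A(u,\theta)$.

In each stratum, round the cumulative cell proportions of $u$ down to multiples of $1/m$. Let $u^\dagger$ be the candidate partition with the resulting proportions. Its cells beyond the $K$th are empty. Relabeling at most $K\{n/m+(2m^2+1)^m\}=o(n)$ observations turns $u$ into some $u'\sim u^\dagger$. Now apply \eqref{eq:strong}.
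\end{proof}

Both $B^\circ$, in operator norm, and $V^\circ$ are $C$-Lipschitz in $\theta$ on a neighborhood of $\Theta$. Rounding $\theta$ to the grid $\Gamma_m$ therefore changes them by $O(1/m)$. We use this below without further comment.

\paragraph{Part 1.}
Average Lemma~\ref{lem:select} over $\beta$, and apply Lemma~\ref{lem:cover} with $\mathcal A=\{\Omega\}$. For every fixed $K$ and $\Theta$,
\begin{equation}\label{eq:compact}
\E\|\hat\beta_{\rm sel}-\beta\|_T^2\le\E\min_{u\in[K]^n,\ \theta\in\Theta}R_\Omega(u,\theta)+o(1).
\end{equation}
It remains to reduce the oracle to this case. Take any ensemble with $\|w\|_1\le w_{\max}$. Zero weights give risk at most $\kappa^2$, so we may assume $R_\Omega\le\kappa^2$. We make three changes, none of which increases $V$. A change that moves $D$ by $\eta\sqrt p$ in Frobenius norm then increases $\sqrt{R_\Omega}$ by at most $\kappa\eta$.

First, merge all cells with fewer than $n/(K-1)$ observations into one cell with weight zero and penalty one. At most $K$ cells remain. Each of the merged cells had $\|G_\ell S_\ell\|_F^2\le n/(K-1)$, so $\eta\le w_{\max}\sqrt{\kappa/(K-1)}$.

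Second, give weight zero and penalty one to each cell whose penalty exceeds $\rho_+\ge1$. For these cells $\|G_\ell S_\ell\|_F^2\le\tr S/\rho_+$, where $S=n^{-1}\sum_ix_ix_i^\top$. Thus $\eta^2\le w_{\max}^2\tr S/(p\rho_+)$, and $\E\tr S/p\le\kappa$.

Third, raise each penalty below $\rho_-\le1$ to $\rho_-$. For $s>0$ and $0\le\rho\le\rho_-$,
\[
\Big(\frac s{s+\rho}-\frac s{s+\rho_-}\Big)^2\le\rho_-\frac s{(s+\rho)^2}.
\]
Since $\sum_\ell w_\ell^2\tr(S_\ell G_\ell^2)\le\kappa^2nV\le\kappa^4n$, Cauchy--Schwarz gives $\eta^2\le K\kappa^5\rho_-$.

The resulting ensemble has $\theta\in\Theta=[\rho_-,\rho_+]^K\times[-w_{\max},w_{\max}]^K$. Choose $K$ and $\rho_+$ large and then $\rho_-$ small. The expectation on the right of \eqref{eq:compact} then exceeds the oracle risk by an arbitrarily small constant. This proves part 1.

\paragraph{Part 2.}
Let $E_\theta=B(\hat u,\theta)-B^\circ(\hat u^\dagger,\theta)$. This matrix is bounded and Lipschitz in $\theta$, in operator norm. For a unit vector $v$, let $F(v)=\E\sup_{\theta\in\Theta}|v^\top E_\theta v|$. If $v_1,\dots,v_s$ are deterministic and orthonormal, then
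\[
\sum_{j=1}^s|v_j^\top E_\theta v_j|=\max_{A\in\mathcal A}\tr(AE_\theta),\qquad
\mathcal A=\{0\}\cup\Big\{\sum_j\pm v_jv_j^\top\Big\},\qquad|\mathcal A|\le3^p .
\]
Lemma~\ref{lem:cover} with $A=0$ shows that $\E\sup_\theta|V(\hat u,\theta)-V^\circ(\hat u^\dagger,\theta)|\to0$. The same lemma with this $\mathcal A$ then shows that the sum above has expectation $o(p)$ for each $\theta$. Sum over a fixed finite net of $\Theta$, use the Lipschitz bound, and let the mesh tend to zero. We obtain a positive sequence $\delta_n\to0$ such that $\sum_jF(v_j)\le\delta_n^2p$ for every orthonormal family.

Take a maximal orthonormal family whose members all satisfy $F(v_j)>\delta_n$. It has at most $\delta_np$ members. Let $\mathcal V$ be its orthogonal complement. By maximality, $F\le\delta_n$ on the unit sphere of $\mathcal V$. For $\|\beta\|\le\kappa$, it follows that
\[
\E\sup_{\theta\in\Theta}|\beta^\top E_\theta\beta|\le\kappa^2\delta_n+C\operatorname{dist}(\beta,\mathcal V).
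\]
Combine this with the bound on the variances and Lemma~\ref{lem:select}.

\paragraph{Part 3.}
Projecting $\check\beta$ onto the ball of radius $2$ cannot increase its loss for $\beta$ in that ball, so assume $\|\check\beta\|\le2$. Under the prior $\beta\sim N(0,\I/p)$, the Bayes risk is
\[
p^{-1}\E\tr(\I+S/\sigma^2)^{-1}\ge1-\sigma^{-2}.
\]
The event $\|\beta\|>2$ contributes $o(1)$ to the average loss of $\check\beta$.

For each fixed $\beta\ne0$, consider the covariate-based rule whose first cell is $\{i:|x_i^\top\beta|>\|\beta\|\}$. Take $w=(1,0)$ and both penalties equal to $\sigma^2$. For $Z\sim N(0,1)$, let $a=\E[Z^2\mathbf 1\{|Z|>1\}]>0.80$ and $b=\P(|Z|>1)<0.32$. Then $\E\beta^\top S_1\beta=a\|\beta\|^2$, $\E\tr S_1/n=b+o(1)$ and $\E\|S_1\|^2\le C_0$ for an absolute constant $C_0$. Using $(1+s)^{-2}\le1-2s+3s^2$ for $s\ge0$,
\[
\E R_\beta(\hat u,\theta)\le\|\beta\|^2\big(1-2a\sigma^{-2}+3C_0\sigma^{-4}\big)+b\sigma^{-2}+o(1).
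\]
The prior average of the right side is at most $1-1.28\sigma^{-2}+3C_0\sigma^{-4}+o(1)$. For large fixed $\sigma^2$, this is below $1-\sigma^{-2}$ by a positive constant. Some $\beta$ with $\|\beta\|\le2$ therefore has the stated property. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

Assumption~\ref{ass} holds with $\kappa$ depending on $J$. The pooled matrix $S$ is block diagonal, and each block is a standard Gaussian sample covariance matrix with aspect ratio $1/2$. Its spectral distribution converges to the Marchenko--Pastur law $F_{1/2}$, and its extreme eigenvalues converge to the edges of that law. For either choice of $\Omega$, the pooled risk therefore converges, uniformly in $\rho\ge0$, to
\[
\int\frac{\rho^2+s/2}{(s+\rho)^2}\,dF_{1/2}(s).
\]
The integrand is minimized at $\rho=1/2$ for every $s$. The minimum is $\int(1+2s)^{-1}dF_{1/2}(s)=\sqrt2-1$.

If $\Omega=J\Pi_1$, the ridgeless fit on source 1 alone is unbiased. By the formula for the mean of an inverse Wishart matrix, its expected variance tends to $1/J$. If $\Omega=\I$ and the weights are convex, the ensemble on the true sources has $D\succeq(1-w_s)\I$ on block $s$. Its risk is thus at least $J^{-1}\sum_s(1-w_s)^2\ge(1-1/J)^2$. Both bounds for $\hat\beta_{\rm sel}$ now follow from Theorem~\ref{thm:oracle}(1). \qed

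\end{document}
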